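# Subadditivity of the Entropy Away from the Gaussians, and the Height of a Family of Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlen and Cordero-Erausquin found the best constant in the general subadditivity inequality for the entropy on $\mathbb R^n$. They showed that only Gaussians attain it when $n\ge2$ and the exponents are interior to the finiteness polytope. Under these assumptions we determine exactly how far the constant improves as the total variation distance from the extremizers tends to one. The gain is an arithmetic height, a sum of Brascamp–Lieb terms over all places of the field of definition of the vectors, and it is infinite exactly when that field is transcendental. More generally, for every $d$ we find the limiting best constant when a marginal becomes singular to all generalized arithmetic progressions of intervals of rank $d$, and we construct examples attaining it in the limit. The dual results hold for the rank one Brascamp–Lieb inequality. For Young's inequality on $\mathbb R$, Beckner's constant is replaced by its square, its cube, and so on.

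Mathematics Subject Classification Numbers: 26D15, 94A17, 11B30

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^n$ with density $f$, and let $S(X)=\int f\ln f$. Given a spanning family $A=\{a_1,\dots,a_m\}$ and exponents $c=(c_1,\dots,c_m)$, put
$$\Lambda(X)=\sum_{j=1}^m c_jS(a_j\cdot X)-S(X)$$
whenever all these entropies are finite. Carlen and Cordero-Erausquin [CC, Theorems 2.1 and 3.1] proved that, for $c\in[0,1]^m$, the constant $D=\sup_X\Lambda(X)$ is finite exactly on the polytope
$$K_A=\Big\{c\in[0,1]^m:\ \sum_jc_j=n,\quad \sum_{j\in J}c_j\le\dim{\rm span}\{a_j:j\in J\}\ \text{ for all }J\Big\}.$$
They also showed that $e^D$ is the best constant in the Brascamp–Lieb inequality [BL]
$$\int_{\mathbb R^n}\prod_{j=1}^mF_j(a_j\cdot x)^{c_j}\,dx\le e^D\prod_{j=1}^m\Big(\int_{\mathbb R}F_j\Big)^{c_j},\qquad F_j\ge0. \tag{1.1}$$

Throughout, **we assume that $n\ge2$, that no two $a_j$ are parallel, and that $c\in K_A^\circ$**. The last condition means that the inequalities above are strict for all nonempty proper $J$; it implies $0<c_j<1$. Parallel vectors can be merged, so excluding them loses nothing. The extremizers then form a set $\mathcal G$ of Gaussians, those whose covariance is a multiple of one fixed matrix [CC, Lemma 3.6]. This suggests two questions.

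*(1) By how much does $D$ improve if $X$ is almost singular to every member of $\mathcal G$?*

*(2) Which distributions limit that improvement, and what happens when they are excluded in turn?*

Consider first the forms $x$, $y$, $x+y$ on $\mathbb R^2$, which give Young's inequality. Place a narrow extremal Gaussian at each point of $\mathbb Z^2$, with weights following a wide extremal Gaussian. The result is almost singular to $\mathcal G$, and each of its two scales contributes about $D$ to $\Lambda$. Here $D<0$, and we shall see that the limiting value $2D$ is the best possible.

For a second example, adjoin the form $x+\lambda y$. If $\lambda$ is algebraic, $\mathbb Z$ can be replaced by an ideal of $\mathbb Q(\lambda)$. The contribution of the wide scale then involves the conjugates of $\lambda$ and the primes in its denominator. If $\lambda$ is transcendental, there is no such lattice.

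In Section 2 we attach to $A$ a field $\mathbb F$ of degree $k$ and a height $\mathfrak h=\mathfrak h(A,c)\in(0,\infty]$. Our main result answers both questions:

*As the distance from $\mathcal G$ tends to one, the best constant tends to $D-\mathfrak h$. If a marginal of $X$ becomes singular to all progressions of intervals of rank $d$, it tends to $D-(\lfloor d/k\rfloor+1)\mathfrak h$. The same values govern (1.1).*

Earlier work concerns the opposite regime, near $\mathcal G$. Christ [Ch] proved that near-extremizers of Young's inequality are close to Gaussians. Bennett and Christ [BCh] obtained a quadratic stability estimate for (1.1) when $1/2<c_j<1$; see [A, AF] for further quantitative stability theorems. An estimate such as that of [BCh] gives some gain far from the Gaussians, but does not identify it. We know of no earlier determination of the gain, even for Young's inequality.

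Several of our tools have a history. The use of the Balog–Szemerédi–Gowers and Freiman theorems in this setting comes from [Ch], and Tao [T] used Freiman's theorem to transfer a sharp Euclidean entropy inequality to discrete groups. Combs of narrow Gaussians appear in [EGK] as an obstruction to an inverse theorem for the entropy power inequality. The distinction between algebraic and transcendental dilates is familiar for sumsets of finite sets, from Konyagin–Łaba [KL], Krachun–Petrov [KP] and Conlon–Lim [CL]. In particular, Lemma 3.8 is a continuum relative of the Freiman theorem over rings of integers in [CL]. For Brascamp–Lieb inequalities on local fields and abelian groups, see [BCo, J].

Section 2 defines the height and computes the local constants. Section 3 states and proves the main theorems. Section 4 derives an inverse theorem with optimal rank and works out the two examples.

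## 2 The constant at each place of the field of $A$

Call $B\subset\{1,\dots,m\}$ a *basis* if $A_B=[a_j]_{j\in B}$ is invertible. The polytope $K_A$ is the convex hull of the indicator vectors of bases [B, CLL]. Hence the set $\Theta$ of probability vectors $(\theta_B)$ with $\sum_{B\ni j}\theta_B=c_j$ for all $j$ is nonempty. For $\theta\in\Theta$ and $y_j\ge0$,
$$\prod_jy_j^{c_j}=\prod_B\Big(\prod_{j\in B}y_j\Big)^{\theta_B}.\tag{2.1}$$

Linear changes of variable and rescalings of the $a_j$ shift $\Lambda$ and $D$ by the same constant, and do not affect any hypothesis below. We may therefore take $a_1,\dots,a_n$ to be the standard basis. Let $a_{ij}$ be the $i$th coordinate of $a_j$, and join $i\le n$ to $j>n$ by an edge when $a_{ij}\ne0$. This graph is connected, since $A$ is irreducible [CC, Lemma 3.4]. After rescaling the vectors and the coordinates, $a_{ij}=1$ on the edges of a spanning tree. **We keep $A$ in this normal form.**

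Let $\mathbb F\subset\mathbb R$ be the field generated by the $a_{ij}$, and put $k=[\mathbb F:\mathbb Q]$. The normalization uses only field operations, and once the basis and the tree are chosen its outcome is unique. Thus $\mathbb F$ is the smallest field over which a rescaled linear image of $A$ is defined.

Suppose that $k<\infty$. For a place $v$ of $\mathbb F$, let $|y|_v$ be the factor by which multiplication by $y$ scales Haar measure on $\mathbb F_v$. Let $n_v=1,2,0$ according as $v$ is real, complex or finite.

**2.1 DEFINITION (Height).** Put $\mathcal E(\theta)=\sum_jc_j\ln c_j-\sum_B\theta_B\ln\theta_B$, and
$$D_v=-\max_{\theta\in\Theta}\Big\{\sum_B\theta_B\ln|\det A_B|_v+\frac{n_v}2\,\mathcal E(\theta)\Big\},\qquad \mathfrak h=-\sum_vD_v .$$
If $\mathbb F$ contains a transcendental number, put $\mathfrak h=\infty$.

Only finitely many $D_v$ are nonzero. By the product formula, $\mathfrak h$ does not depend on the choice of normal form.

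**2.2 LEMMA.** *Let $k<\infty$. The best constant in (1.1) over $\mathbb F_v$ is $e^{D_v}$. It is attained by Gaussians if $v$ is archimedean, and by indicators of balls if $v$ is finite. Moreover*
$$\mathfrak h\ge\frac k2\max_\Theta\mathcal E>0.\tag{2.2}$$

**Proof:** Write $t(B)=\sum_{j\in B}t_j$. Let $v$ be archimedean, and regard the $a_j$ as real or complex vectors. With $M=\sum e^{t_j}a_ja_j^*$, the Cauchy–Binet formula gives $\det M=\sum_B|\det A_B|^2e^{t(B)}$. As in [B], the function $\ln\det M-c\cdot t$ has a minimum, because $c$ is interior to $K_A$. At the minimum, $e^{t_j}a_j^*M^{-1}a_j=c_j$, and $\theta^*_B=|\det A_B|^2e^{t(B)}/\det M$ defines a point of $\Theta$.

The unit vectors $u_j$ in the directions of $M^{-1/2}a_j$ satisfy $\sum c_ju_ju_j^*=I$. For orthogonal projections $P_j$ with $\sum c_jP_j=I$, the Brascamp–Lieb constant is one and Gaussians attain it [B]. Undoing the change of variables, the logarithm of the best constant is
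$$-\frac{n_v}2\Big(\ln\det M-c\cdot t+\sum c_j\ln c_j\Big).$$
This equals $D_v$, since for $\theta\in\Theta$
$$\sum\theta_B\ln\frac{|\det A_B|^2}{\theta_B}=\ln\det M-c\cdot t-\sum\theta_B\ln\frac{\theta_B}{\theta_B^*}.$$

Now let $v$ be finite, with residue field of size $q$, and put $w_B=\log_q|\det A_B|_v$. The bound $e^{D_v}$ follows from (2.1) and Hölder's inequality. By linear programming duality there are $t\in\mathbb R^m$ and a basis $B$ maximizing $w_B+t(B)$ such that $D_v/\ln q=c\cdot t-t(B)-w_B$.

Write $a_j=\sum_{i\in B}\alpha_{ij}a_i$. Exchanging $i$ for $j$ in $B$ shows that $|\alpha_{ij}|_v\le q^{t_i-t_j}$. These inequalities persist for the integers $t'_j=\lfloor t_j+s\rfloor$, where $0\le s\le1$. Let $F_j$ be the indicator of $\{|y|_v\le q^{-t'_j}\}$. Then $\prod_jF_j(a_j\cdot x)=\prod_{i\in B}F_i(a_i\cdot x)$, so the ratio in (1.1) is $q^{c\cdot t'-t'(B)-w_B}$. The average of the exponent over $s$ is $D_v/\ln q$, so some $s$ attains the bound.

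The first inequality in (2.2) follows by using the same $\theta$ at every place. For the second, at a real place we have $\theta^*_B=(\det U_B)^2\prod_{j\in B}c_j$, where $U=[u_j]$. Hence $\mathcal E(\theta^*)=-\sum\theta_B^*\ln(\det U_B)^2$. This is positive by Hadamard's inequality, since $m>n$ and the $u_j$ cannot be pairwise orthogonal. ∎

Let $\Sigma$ consist of the archimedean places and the finite places at which some $\det A_B$ is not a unit. Write $\mathbb F_\Sigma=\prod_{v\in\Sigma}\mathbb F_v=\mathbb F_\infty\times\mathbb F_{\rm fin}$, and put
$$\mathbb G_r=\mathbb R\times\mathbb F_\Sigma^{\,r}.$$
The field $\mathbb F$ acts on each factor by multiplication. We need three facts.

**(G1)** The best constant in (1.1) over $\mathbb G_r$ is $e^{D-r\mathfrak h}$, and it is approached by continuous functions of compact support. To see this, apply the inequalities one factor at a time, and truncate products of extremizers.

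**(G2)** Multiplication by $\det A_B$ scales Haar measure on $\mathbb G_r$ by the ordinary absolute value $|\det A_B|$. This is the product formula.

**(G3)** Let $\mathcal O_\Sigma$ be the ring of $\Sigma$-integers, which contains all $a_{ij}$. For $\beta\in\mathbb F$ put $\iota_L\beta=(\beta/L,\beta)\in\mathbb F_\infty\times\mathbb F_{\rm fin}$. For a suitable Haar measure, and every continuous $\varphi$ of compact support,
$$L^{-k}\sum_{\beta\in\mathcal O_\Sigma}\varphi(\iota_L\beta)\to\int_{\mathbb F_\Sigma}\varphi\qquad(L\to\infty).$$
These are Riemann sums. Indeed, the elements of $\mathcal O_\Sigma$ in a coset of a compact open subgroup of $\mathbb F_{\rm fin}$ form a translate of a lattice in $\mathbb F_\infty$, with covolume inversely proportional to the measure of that subgroup.

## 3 The sharp inequality away from Gaussians and progressions

**3.1 DEFINITION (Overlap).** A *progression of rank $d\ge0$* is a set
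$$P=\Big\{s+\sum_{i=1}^dz_i\xi_i:\ |s|\le\tau,\ z_i\in\mathbb Z,\ |z_i|\le N_i\Big\},\qquad \xi_i\in\mathbb R,\ \tau>0,\ N_i\ge1.$$
For $g\ge0$ on $\mathbb R^n$, and likewise on $\mathbb R$, put
$$\omega_d(g)=\sup_{P,\,x_0}\int_{x_0+P^n}\min(g,|P|^{-n})\,dx,$$
where $P$ ranges over progressions of rank $d$. For a random variable, $\omega_d$ refers to its density.

Thus $1-\omega_d(X)$ is the total variation distance from $X$ to the uniform laws on these sets. A progression of rank $0$ is an interval. Lower ranks are included in rank $d$ by taking some $\xi_i=0$.

Put $D^{(d)}=D-(\lfloor d/k\rfloor+1)\mathfrak h$, which is $-\infty$ if $k=\infty$. Under the standing assumptions, we have the following.

**3.2 THEOREM.**
$$\lim_{\varepsilon\to0}\ \sup\{\Lambda(X):\ d_{TV}(X,\mathcal G)\ge1-\varepsilon\}=D-\mathfrak h .$$

**3.3 THEOREM.** *For every $d\ge0$,*
$$\lim_{\varepsilon\to0}\ \sup\{\Lambda(X):\ \omega_d(a_1\cdot X)\le\varepsilon\}=D^{(d)}.$$
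*Likewise, with the supremum taken over probability densities $F_1,\dots,F_m$,*
$$\lim_{\varepsilon\to0}\ \sup\Big\{\int\prod_jF_j(a_j\cdot x)^{c_j}dx:\ \omega_d(F_1)\le\varepsilon\Big\}=e^{D^{(d)}}.$$
*Both limits are unchanged if the overlap condition is imposed for all $j$.*

**Remark:** We obtain no rate in $\varepsilon$. The assumption $c\in K_A^\circ$ cannot simply be dropped: for an orthonormal basis, every product law of finite entropy is extremal.

The proof has four steps.

*Step 1:* We construct the examples that give the lower bounds.

*Step 2:* We reduce arbitrary densities to bounded densities on sets that are almost stable under addition and under multiplication by $\mathbb F$.

*Step 3:* We show that such sets are comparable to progressions built from the integers of $\mathbb F$.

*Step 4:* On such a progression, we bound the integral in (1.1) by an integral over $\mathbb G_r^n$.

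From now on, sets and functions depend on a suppressed index tending to infinity, and we pass to subsequences freely. Constants $C,\kappa>0$, and all quantities called *fixed*, are independent of that index.

Let $P(R)$ be obtained from $P$ by multiplying $\tau$ and the $N_i$ by $R\ge1$. Covering it by translates of $P$ gives
$$|P(R)|\le C_dR^{d+1}|P|.\tag{3.1}$$
Call a sequence of progressions *proper* if every $N_i\to\infty$ and if, for each fixed $R$, eventually
$$|z_i|\le RN_i\ \text{ for all }i,\quad \Big|\sum z_i\xi_i\Big|\le R\tau\quad\Longrightarrow\quad z=0\qquad(z\in\mathbb Z^d).$$
The coordinates $(s,z)$ of a point of $P(R)$ are then eventually unique, and $|P|\asymp\tau\prod N_i$.

When $k<\infty$, fix a $\mathbb Z$-basis of the ring of integers $\mathcal O$ of $\mathbb F$. Let $\langle\beta\rangle$ be the largest absolute value of the coordinates of $\beta$, and put $\mathcal O(L)=\{\beta\in\mathcal O:\langle\beta\rangle\le L\}$. An *$\mathbb F$-progression with $r$ blocks* is a proper sequence of rank $kr$ of the form
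$$P=[-\tau,\tau]+\eta_1\mathcal O(L_1)+\dots+\eta_r\mathcal O(L_r).$$
For a fixed integer $q\ge1$,
$$P[q]=[-q\tau,q\tau]+\sum_lq^{-1}\eta_l\,\mathcal O(q^2L_l)$$
is another one, of comparable measure. These sets increase under divisibility of $q$. Any fixed $\mathbb F$-linear combination of elements of $P[q]$ lies in a fixed $P[q']$.

### Step 1. The examples

**3.4 LEMMA.** *If $P$ is proper of rank $d'>d$ and $0\le F\le C1_P/|P|$, then $\omega_d(F)\to0$.*

**Proof:** Otherwise, along a subsequence, there are progressions $P'$ of rank $d$ and points $y$ such that $Q=P\cap(y+P')$ satisfies $|Q|\ge\kappa\max(|P|,|P'|)$.

View $Q$ in the $d'+1$ coordinates $(s,z)$ of $P$. By Fubini's theorem, for each coordinate $Q$ contains two points that differ only in that coordinate, by at least $\kappa'$ times its bound $\tau$ or $N_i$. Let $u_0,\dots,u_{d'}\in P'(2)$ be these differences.

Fix integers $b>2/\kappa'$ and $T\ge1$. By properness, the sets $Q+b\sum t_iu_i$, with integers $0\le t_i<T$, are eventually disjoint. They all lie in $y+P'(CT)$. Hence (3.1) gives $T^{d'+1}\le CT^{d+1}$, which is false for large $T$. ∎

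**3.5 PROPOSITION.** *Let $k<\infty$, $kr>d$ and $\delta>0$. There are sequences of probability densities $F_j$ and of random vectors $X$ such that $\omega_d(F_j)\to0$ and $\omega_d(a_j\cdot X)\to0$ for all $j$, and eventually*
$$\Lambda(X)\ge\ln\int\prod F_j(a_j\cdot x)^{c_j}dx\ge D-r\mathfrak h-\delta .$$

**Proof:** By (G1), choose continuous, compactly supported probability densities $\Phi_j$ on $\mathbb G_r$ for which the logarithm of the integral in (1.1) exceeds $D-r\mathfrak h-\delta$. Fix real numbers $\eta_1,\dots,\eta_r$ that are linearly independent over $\mathbb F$. Let $L\to\infty$, and take
$$\tau=L^{-1}\min\{|\beta\cdot\eta|:\ 0\ne\beta\in\mathcal O(L^2)^r\}.$$
Then $P=[-\tau,\tau]+\sum\eta_l\mathcal O(L)$ is proper. Define
$$F_j(y)=\tau^{-1}L^{-kr}\sum_{\beta\in\mathcal O_\Sigma^r}\Phi_j\Big(\frac{y-\beta\cdot\eta}\tau,\ \iota_L\beta_1,\dots,\iota_L\beta_r\Big).$$
The terms eventually have disjoint supports, and $F_j\le C1_{P[q]}/|P|$ for a fixed $q$.

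By (G3), $\int F_j\to1$, so we may normalize the $F_j$. Put $g(x)=\prod F_j(a_j\cdot x)^{c_j}$ and $Z=\int g$. Substituting $x=\tau s+\sum\eta_lw_l$ with $w_l\in\mathcal O_\Sigma^n$, and using (G3) again, gives
$$\liminf Z\ge\int_{\mathbb G_r^n}\prod\Phi_j(a_j\cdot u)^{c_j}du.$$

Let $X$ have density $g/Z$, and let $f_j$ be the density of $a_j\cdot X$. Then
$$\Lambda(X)=\ln Z+\sum c_j\int f_j\ln(f_j/F_j)\ge\ln Z .$$
For a basis $B\ni j$ we have $g\le C|P|^{-n}\prod_{i\in B}1_{P[q]}(a_i\cdot x)$. Therefore $f_j\le C1_{P[q]}/|P|$. Now apply Lemma 3.4 to $F_j$ and $f_j$. ∎

### Step 2. Reduction to almost stable sets

For sequences of finite unions of bounded intervals, of positive measure, write $E\sim E'$ if $|E-E'|\le C\sqrt{|E||E'|}$. The Ruzsa triangle and covering inequalities and the Plünnecke–Ruzsa inequality [TV, Chapters 2 and 6] give the following facts. They pass from finite sets to ours by counting points of a fine grid.

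- The relation $\sim$ is symmetric and transitive, and related sequences have comparable measures.
- If $E\sim E'$, then $E$ is related to $-E$, $E+E'$ and $E\cup E'$, and to translates of its subsets of comparable measure.
- If $E\sim E'$, then $E$ is covered by boundedly many translates of $E'-E'$.

In particular, when $E\sim E$, the set $\{0\}\cup\{\lambda\neq0:\lambda E\sim E\}$ is a field. For sums, use $(\lambda+\mu)E\subset\lambda E+\mu E$. Call $E$ *stable* if this field contains $\mathbb F$.

Put $\Omega(E_1,\dots,E_m)=\{x:a_j\cdot x\in E_j\text{ for all }j\}$.

**3.6 LEMMA.** *Let the $F_j$ be sequences of probability densities, each a step function on finitely many cells of a common grid, and let $\varepsilon>0$. Along a subsequence there are finitely many sequences of sets $E_j^\alpha$, disjoint for fixed $j$, such that:*

*(i) for each $\alpha$, the sets $E_1^\alpha\sim\dots\sim E_m^\alpha$ are stable;*

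*(ii) $F_j\le C/|E_j^\alpha|$ on $E_j^\alpha$;*

*(iii) the integral of $\prod F_j(a_j\cdot x)^{c_j}$ outside $\bigcup_\alpha\Omega(E_1^\alpha,\dots,E_m^\alpha)$ is at most $\varepsilon+o(1)$.*

**Proof:** Choose $0<\gamma\le\min c_j/4$ so that all the vectors $c'=c+\gamma(e_i-e_{i'})$ lie in $K_A$. By (1.1) for these exponents,
$$|\Omega(E_1,\dots,E_m)|\le C\prod|E_j|^{c_j'}.\tag{3.2}$$

*Levels.* Let $E_{j,l}=\{2^l<F_j\le2^{l+1}\}$ and $\mu_{j,l}=2^l|E_{j,l}|$, so that $\sum_l\mu_{j,l}\le1$. Given levels $l_1,\dots,l_m$, apply (3.2) with $l_i$ the largest and $l_{i'}$ the smallest. The contribution of these levels to the integral is at most
$$C2^{-\gamma(\max l_j-\min l_j)}\prod_j\mu_{j,l_j}^{c_j-\gamma}\le C2^{-\gamma(\max l_j-\min l_j)}\Big(\prod_j\mu_{j,l_j}^{\gamma}\Big)\sum_j\mu_{j,l_j}.$$
Here we used $c_j-\gamma\ge\gamma+c_j/n$ and the arithmetic–geometric mean inequality. Summing, the tuples with some $\mu_{j,l_j}\le\delta$ contribute at most $C\delta^\gamma$. Choose $\delta$ so that this is at most $\varepsilon/2$, and discard them. At most $1/\delta$ levels remain for each $j$.

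*Energy.* Put
$$\varrho(E_1,\dots,E_m)=\frac{|\Omega(E_1,\dots,E_m)|}{\prod|E_j|^{c_j}},\qquad e(E,E')=\frac{\|1_E*1_{E'}\|_2^2}{(|E||E'|)^{3/2}}.$$
By Plancherel's theorem, $e$ is unchanged when one set is reflected, and $e(E,E')^2\le e(E,E)e(E',E')$. Also $e(E,E)\le1$. We claim that
$$\varrho\ge\kappa\quad\Longrightarrow\quad e(a_{ij}E_i,E_j)\ge\kappa'\ \text{ on every edge }ij,\ \text{ and }\ e(E_j,E_j)\ge\kappa'\ \text{ for all }j.\tag{3.3}$$

Indeed, by (3.2) all the $|E_j|$ are comparable to one number $V$. Given an edge $ij$, there is $i'\ne i$ with $a_{i'j}\ne0$, since $a_j$ is not parallel to $a_i$. Keep only the constraints indexed by $1,\dots,n$ and $j$. Integrate in $x_i$, and apply the Cauchy–Schwarz inequality in $x_{i'}$. This gives
$$|\Omega|\le CV^{n-3/2}\|1_{-a_{ij}E_i}*1_{E_j}\|_2,$$
which proves the first bound in (3.3). The second follows because every index lies on an edge.

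*Small doubling.* The Balog–Szemerédi–Gowers theorem [TV, Chapter 2], applied to grid cells, says the following. If $e(E,E)\ge\delta'$, then some union of cells $E'\subset E$ has $|E'|\ge\kappa|E|$ and $|E'-E'|\le C|E'|$, with constants depending only on $\delta'$.

Remove such pieces from each remaining level set $E$ until the remainder $R$ satisfies $|R|\le\delta'|E|$ or $e(R,R)<\delta'$. This takes boundedly many steps. A tuple of level sets in which the $j$th set $E$ is replaced by its remainder contributes at most $2^n(|R|/|E|)^{c_j}\varrho$. By (3.3), all these contributions total at most $\varepsilon/2$ if $\delta'$ is small.

*Grouping.* We are left with finitely many sequences of pieces, each related to itself. A tuple of pieces contributes at most $2^n\varrho$. Pass to a subsequence along which every $\varrho$ converges, and discard the tuples with limit zero.

For a surviving tuple, (3.3) and the bound $\|\varphi\|_2^2\le\|\varphi\|_\infty\|\varphi\|_1$ show that $a_{ij}E_i$ meets a translate of $E_j$ in a set of comparable measure. Thus $a_{ij}E_i\sim E_j$ on every edge. The spanning tree shows that all the $E_j$ are related. The other edges then show that they are stable.

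Let $\alpha$ run over the classes of $\sim$ that occur in surviving tuples, and let $E_j^\alpha$ be the union of the pieces of $F_j$ in class $\alpha$. ∎

### Step 3. The structure of stable sets

The first lemma is a form of Freiman's theorem, obtained by the usual reduction of rank.

**3.7 LEMMA.** *If $E\sim E$, then along a subsequence $E\sim P$ for a proper sequence $P$.*

**Proof:** A *model* of dimension $d$ consists of sequences of norms $\|\cdot\|$ and linear forms $\xi$ on $\mathbb R^d$, and of numbers $\tau>0$, such that
$$E\subset\xi(Z(1))+[-\tau,\tau],\qquad \tau\,\#Z(1)\le C|E|,$$
where $Z(R)=\{z\in\mathbb Z^d:\|z\|\le R\}$. By a packing argument, $\#Z(R)\le(2R+1)^d\,\#Z(1)$.

Freiman's theorem [TV, Chapter 5] places a finite set of integers with bounded doubling in a generalized arithmetic progression of bounded rank and comparable size. Applied to the points of a fine grid in $E$, it gives a model, with the base point as an extra generator. Choose a model of least dimension among all subsequences.

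We claim that for each fixed $R\ge1$, eventually no nonzero $z_0\in Z(R)$ has $|\xi(z_0)|\le R\tau$. Otherwise, along a subsequence, there is such a $z_0$, which we may take primitive. Choose a linear form $\ell$ with $\ell(z_0)=1$ and $|\ell(z)|\le\|z\|/\|z_0\|$. The form $\xi'=\xi-\xi(z_0)\ell$ descends to $\mathbb R^d/\mathbb Rz_0$.

With the quotient norm and lattice, and $\tau'=2R\tau/\|z_0\|$, we have $E\subset\xi'(Z'(1))+[-\tau',\tau']$. Each point of $Z'(1)$ has at least $R/\|z_0\|$ lifts in $Z(1+2R)$. Hence
$$\tau'\#Z'(1)\le2\tau\,\#Z(1+2R)\le C|E|.$$
This is a model of smaller dimension, which proves the claim.

Let independent lattice vectors $v_i$ realize the successive minima $1/N_i$ of the norm. Then $\#Z(1)\le C\prod\max(1,N_i)$ by [H]. Along a subsequence, each $N_i$ is bounded or tends to infinity. Form $P$ from $\tau$ and from those $\xi_i=\xi(v_i)$ with $N_i\to\infty$.

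The claim shows that $P$ is proper, so $|P|\asymp\tau\#Z(1)\asymp|E|$. Since $E-P\subset\xi(Z(d+1))+[-2\tau,2\tau]$, we get $E\sim P$. ∎

**3.8 LEMMA.** *If $E$ is stable, then along a subsequence one of the following holds: $E$ is related to a sequence of intervals; or $k<\infty$ and $E$ is related to an $\mathbb F$-progression with $r\ge1$ blocks.*

**Proof:** Take $P\sim E$ from Lemma 3.7, and suppose that its rank $d$ is positive. Put $\xi(z)=\sum z_i\xi_i$ and $\|z\|=\max|z_i|/N_i$.

Fix $\lambda\in\mathbb F^\times$. Since $\lambda P\sim P$, the set $\lambda P$ is covered by a fixed number $b$ of translates of $P(2)$. Thus among any $b+1$ points of $\lambda P$, two differ by an element of $P(4)$. Applying this to $0,\lambda\xi_i,\dots,b\lambda\xi_i$, we find an integer $1\le q\le b$ with
$$q\lambda\xi_i=s+\xi(z),\qquad z\in\mathbb Z^d,\qquad 0<\sigma:=\max(|s|/\tau,\|z\|)\le4.$$

In fact $\sigma$ is much smaller. Let $p=\lceil5/\sigma\rceil$, so that $5\le p\sigma\le9$. If $bpq\le N_i$, the same argument applies to the multiples of $pq\lambda\xi_i$. It gives $jp(s+\xi(z))\in P(4)$ for some $1\le j\le b$. But the coordinates $jp(s,z)$ have size between $5$ and $9b$, which contradicts uniqueness of coordinates in $P(9b)$. Hence $bpq>N_i$, and $\sigma\le9b^2/N_i$.

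Define a matrix $M$ by $Me_i=z/q$. Its entries are rational with bounded denominators. For all $z\in\mathbb R^d$,
$$\|Mz\|\le C\|z\|,\qquad|\lambda\xi(z)-\xi(Mz)|\le C\tau\|z\|.$$
By iteration, for each fixed polynomial $\psi\in\mathbb Q[t]$,
$$\|\psi(M)z\|\le C\|z\|,\qquad|\psi(\lambda)\xi(z)-\xi(\psi(M)z)|\le C\tau\|z\|.\tag{3.4}$$

The eigenvalues of $M$ are bounded, so its characteristic polynomial $\chi$ takes finitely many values. We may assume that $\chi$ is fixed. By (3.4) and the Cayley–Hamilton theorem, $|\chi(\lambda)\xi_1|\le C\tau$. Properness gives $|\xi_1|/\tau\to\infty$, so $\chi(\lambda)=0$. Applying this to the generators of $\mathbb F$ shows that $k<\infty$.

Now let $\lambda$ be a primitive element of $\mathbb F$, with minimal polynomial $\psi$. The vector $\psi(M)e_i$ has bounded norm and bounded denominators, and $|\xi(\psi(M)e_i)|\le C\tau$. By properness it eventually vanishes. Thus $\psi(M)=0$, and $M$ makes $\mathbb Q^d$ a vector space over $\mathbb F$. In particular, $d=kr$ for an integer $r\ge1$.

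Let $M_\beta$ denote the action of $\beta$. Applying (3.4) to the basis of $\mathcal O$, we find a fixed integer $q$ such that, for all $\beta\in\mathcal O$, the matrix $qM_\beta$ is integral and
$$\|M_\beta z\|\le C\langle\beta\rangle\|z\|,\qquad|\beta\xi(z)-\xi(M_\beta z)|\le C\tau\langle\beta\rangle\|z\|.\tag{3.5}$$

Order the coordinates so that $N_1\ge\dots\ge N_d$. Choose an $\mathbb F$-basis $e_{i_1},\dots,e_{i_r}$ greedily, so that $i_l\le k(l-1)+1$. Put $L_l=N_{i_l}$ and $\eta_l=q\xi_{i_l}$. Then $\prod L_l^k\ge\prod N_i$.

If $\beta_l\in\mathcal O(RL_l)$, let $z=\sum qM_{\beta_l}e_{i_l}\in\mathbb Z^d$. By (3.5), $\|z\|\le CR$ and $|\sum\beta_l\eta_l-\xi(z)|\le CR\tau$. Also $z=0$ only if every $\beta_l=0$. Hence $P^*=[-\tau,\tau]+\sum\eta_l\mathcal O(L_l)$ is proper, lies in $P(C)$, and has measure at least $\kappa|P|$. So $P^*\sim P\sim E$. ∎

### Step 4. Passage to the group $\mathbb G_r$

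**3.9 LEMMA.** *Let $P$ be an $\mathbb F$-progression with $r\ge1$ blocks. Suppose that $0\le F_j\le C/|P|$, and that each $F_j$ is supported in boundedly many translates of $P$. Then*
$$\int\prod_jF_j(a_j\cdot x)^{c_j}dx\le e^{D-r\mathfrak h}\prod_j\Big(\int F_j\Big)^{c_j}+o(1).$$

**Proof:** It suffices to find, in any subsequence, a further subsequence along which the bound holds. Fix $\theta\in\Theta$.

Suppose first that all the $F_j$ are supported in $P$. On any fixed $P[q]$, the map
$$\pi\Big(s+\sum\beta_l\eta_l\Big)=(s/\tau,\iota_{L_1}\beta_1,\dots,\iota_{L_r}\beta_r)\in\mathbb G_r$$
is eventually well defined, with image in a fixed compact set. If $a_j\cdot x\in P$ for all $j$ in a basis, then $x\in P[q]^n$ for a fixed $q$. Applying $\pi$ to each coordinate, uniqueness of coordinates gives $\pi(a_j\cdot x)=a_j\cdot\pi(x)$.

Along a subsequence, the measures $\mu_j=\pi_\#(F_j\,dy)$ converge weakly. By (G3) and the bound on $F_j$, each limit has a bounded density $\bar F_j$, and $\int F_j\to\int\bar F_j$.

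For a basis $B$, let
$$\mu_B=\pi_\#\Big(\prod_{j\in B}F_j(a_j\cdot x)\,dx\Big).$$
This is $|\det A_B|^{-1}$ times the image of $\bigotimes_{j\in B}\mu_j$ under the inverse of the automorphism $u\mapsto(a_j\cdot u)_{j\in B}$ of $\mathbb G_r^n$. By (G2) the determinants cancel in the limit. So $\mu_B$ converges weakly to the measure with density $\prod_{j\in B}\bar F_j(a_j\cdot u)$.

Partition a large compact box in $\mathbb G_r^n$ into finitely many boxes $Q$ with null boundaries. By (2.1) and Hölder's inequality on each $\pi^{-1}(Q)$,
$$\int\prod_jF_j(a_j\cdot x)^{c_j}dx\le\sum_Q\prod_B\mu_B(Q)^{\theta_B}.$$
Pass to the limit in the sequence, and then let the mesh of the partition tend to zero. The averages over the boxes converge in $L^1$ to the limiting densities. Thus the right side tends to $\int\prod\bar F_j(a_j\cdot u)^{c_j}du$, and (G1) gives the assertion.

In general, let the supports lie in $\bigcup_i(y_i+P)$. Along a subsequence, each difference $y_i-y_{i'}$ either stays in a fixed $P[q]$ or eventually leaves every $P[q]$. Merge the translates of the first kind. We may then assume that the supports lie in $\bigcup_i(y_i+P[q])$, and that all differences of distinct $y_i$ are of the second kind. Let $m_{j,i}$ be the integral of $F_j$ over $y_i+P[q]$.

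Call $(i_1,\dots,i_m)$ *admissible* if some $x$ satisfies $a_j\cdot x\in y_{i_j}+P[q]$ for all $j$. We may assume that the set of admissible tuples is fixed. Translating by such an $x$ and applying the first case to $P[2q]$, we see that this tuple contributes at most $e^{D-r\mathfrak h}\prod m_{j,i_j}^{c_j}+o(1)$.

Two admissible tuples that agree on a basis coincide. Indeed, for the corresponding points $x$ and $x'$, every $a_j\cdot(x-x')$ then lies in a fixed $P[q']$. Hence (2.1) and Hölder's inequality give
$$\sum_{\rm admissible}\prod_jm_{j,i_j}^{c_j}\le\prod_B\Big(\prod_{j\in B}\int F_j\Big)^{\theta_B}=\prod_j\Big(\int F_j\Big)^{c_j}.\qquad∎$$

The last three steps combine into the following bound.

**3.10 PROPOSITION.** *Let the $F_j$ be sequences of probability densities, and let $0\le g\le\prod F_j(a_j\cdot x)^{c_j}$. If $\omega_d(g)\to0$, then $\limsup\int g\le e^{D^{(d)}}$.*

**Proof:** We may assume that $\int g$ converges. Approximate the $F_j$ by step densities on a common grid, with $L^1$ errors tending to zero. By (1.1) and $|u^c-v^c|\le|u-v|^c$, the product changes by $o(1)$ in $L^1$. Replace $g$ by its minimum with the new product.

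Fix $\varepsilon>0$, apply Lemma 3.6, and put $\Omega_\alpha=\Omega(E_1^\alpha,\dots,E_m^\alpha)$. By Lemma 3.8, the sets of class $\alpha$ are related to some $P_\alpha$ that is an interval or an $\mathbb F$-progression. They are therefore covered by boundedly many translates of $P_\alpha(2)$.

Suppose that $P_\alpha$ has rank at most $d$. Since $a_1,\dots,a_n$ is the standard basis, $\Omega_\alpha$ is covered by boundedly many translates of $P_\alpha(2)^n$. On $\Omega_\alpha$ we have $g\le C|P_\alpha(2)|^{-n}$. Hence $\int_{\Omega_\alpha}g\le C\omega_d(g)\to0$. If $k=\infty$, every class is of this kind.

Any other class has at least $\lfloor d/k\rfloor+1$ blocks. Put $m_j^\alpha=\int_{E_j^\alpha}F_j\le1$. Lemma 3.9 gives
$$\int_{\Omega_\alpha}g\le e^{D^{(d)}}\prod_j(m_j^\alpha)^{c_j}+o(1)\le e^{D^{(d)}}\sum_j\frac{c_j}n\,m_j^\alpha+o(1).$$
Since $\sum_\alpha m_j^\alpha\le1$, summing over $\alpha$ yields $\lim\int g\le e^{D^{(d)}}+\varepsilon$. ∎

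**Proof of Theorems 3.2 and 3.3:** We first show that, for a sequence $X$ with densities $f$,
$$\omega_d(f)\to0\quad\Longrightarrow\quad\limsup\Lambda(X)\le D^{(d)}.\tag{3.6}$$
Let $F_j$ be the density of $a_j\cdot X$, and put $g=\prod F_j(a_j\cdot x)^{c_j}$. Then $\Lambda(X)=\int f\ln(g/f)$ and $\int g\le e^D$.

Fix a small $\delta>0$, and put $U=\{f\ge\delta g\}$ and $p=\int_Uf\ge1-\delta e^D$. Use Jensen's inequality on $U$, and the monotonicity of $t\ln(1/t)$ near zero on its complement:
$$\Lambda(X)\le p\ln\Big(\frac1p\int_Ug\Big)+e^D\delta\ln(1/\delta).$$
Since $\omega_d(g1_U)\le\omega_d(f)/\delta\to0$, Proposition 3.10 applies to $g1_U$. Letting $\delta\to0$ proves (3.6).

Taking marginals can only increase overlap, so $\omega_d(X)\le\omega_d(a_1\cdot X)$. Thus (3.6) gives the first upper bound in Theorem 3.3.

For the second, let the $F_j$ be arbitrary probability densities, and define $g$ as before. Let $u$ be the first marginal of the uniform law on $x_0+P^n$. Both $\int_{\{F_1\le u\}}F_1$ and $\int_{\{F_1>u\}}u$ are at most $\omega_d(F_1)$. Splitting according to these two sets and using (1.1), we obtain
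$$\omega_d(g)\le e^D\omega_d(F_1)^{c_1}+\omega_d(F_1).$$
Now Proposition 3.10 applies. When $k<\infty$, Proposition 3.5 with $r=\lfloor d/k\rfloor+1$ supplies both matching lower bounds. This proves Theorem 3.3.

Finally, the uniform density on a cube is at most a fixed multiple of a density in $\mathcal G$. Conversely, outside a set of probability $\delta$, each density in $\mathcal G$ is at most $C_\delta$ times the uniform density on a cube. Hence $d_{TV}(X,\mathcal G)\to1$ if and only if $\omega_0(X)\to0$. Theorem 3.2 follows from (3.6) and Proposition 3.5 with $d=0$. ∎

## 4 Consequences of the sharp inequality

The theorems can be read as an inverse theorem for arbitrarily large deficits $D-\Lambda(X)$, with the optimal rank.

**4.1 THEOREM.** *Let $(A,c)$ satisfy the standing assumptions, and let $\delta>0$.*

*(i) If $k<\infty$ and $d=k\lfloor\delta/\mathfrak h\rfloor$, there is $\varepsilon>0$ such that $\Lambda(X)\ge D-\delta$ implies $\omega_d(a_1\cdot X)\ge\varepsilon$. If $\delta/\mathfrak h$ is not an integer, no smaller $d$ has this property.*

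*(ii) There is a function $\psi$ with $\psi(t)\to\infty$ as $t\to1$ such that $D-\Lambda(X)\ge\psi(d_{TV}(X,\mathcal G))$ for all $X$, if and only if $\mathbb F$ contains a transcendental number.*

**Proof:** In (i), $D^{(d)}<D-\delta$. When $\delta/\mathfrak h$ is not an integer, $D^{(d')}>D-\delta$ for every $d'<d$. So (i) follows from Theorem 3.3. Part (ii) restates Theorem 3.2. ∎

We now return to the examples of the introduction.

**4.2 THEOREM.** *Let $1<p_j<\infty$ with $\sum_{j=1}^31/p_j=2$, and let $\mathbf A=\prod_j\big(p_j^{1/p_j}/{p_j'}^{1/p_j'}\big)^{1/2}$ be Beckner's constant [Be]. For sequences of functions on $\mathbb R$ with $\|f_j\|_{p_j}=1$ and $\omega_d(|f_1|^{p_1})\to0$,*
$$\limsup\Big|\int(f_1*f_2)f_3\Big|\le\mathbf A^{d+2},$$
*and this bound is sharp for every $d\ge0$.*

**Proof:** For the forms $x$, $y$, $x+y$ we have $\mathbb F=\mathbb Q$, and all minors are $\pm1$. So only the real place contributes, and $\mathfrak h=-D=-\ln\mathbf A$. Apply Theorem 3.3 with $F_j=|f_j|^{p_j}$. ∎

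**4.3 THEOREM.** *Take the forms $x$, $y$, $x+y$, $x+\lambda y$ with $\lambda\in\mathbb R\setminus\{0,1\}$, and all $c_j=1/2$. If $\lambda$ is algebraic, with primitive minimal polynomial $b\prod_{i=1}^k(t-\lambda_i)\in\mathbb Z[t]$ and $b>0$, then*
$$e^{2\mathfrak h}=b\prod_{i=1}^k\frac{1+|\lambda_i|+|1-\lambda_i|}2 .$$
*For each finite $H$, only finitely many $\lambda$ have $\mathfrak h\le H$.*

**Proof:** Here $\mathbb F=\mathbb Q(\lambda)$. A point of $\Theta$ gives complementary bases equal weights $p_1/2$, $p_2/2$, $p_3/2$, where $\sum p_i=1$. Thus $\mathcal E=-\sum p_i\ln p_i-\ln2$. The products of complementary minors are $1$, $\lambda$ and $1-\lambda$, up to sign.

Maximizing over $p$, an archimedean place contributes one displayed factor to $e^{2\mathfrak h}$ for each of its embeddings. A finite place contributes $\max(1,|\lambda|_v)$, and the product of these is $b$.

Each displayed factor is at least $\max(1,|\lambda_i|)$, so $e^{2\mathfrak h}$ bounds the Mahler measure of $\lambda$. By (2.2), $e^{2\mathfrak h}\ge(3/2)^k$, so it also bounds the degree. Only finitely many integer polynomials have bounded degree and Mahler measure. ∎

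**Remark:** In this example $e^{-2D}=(1+|\lambda|+|1-\lambda|)/2$ is continuous in $\lambda$; compare [BBCF]. The best possible improvement behaves quite differently. It is $\frac12\ln2$ at $\lambda=2$, it is $\frac12\ln(2+\sqrt2)$ at $\lambda=\sqrt2$, and it is infinite at $\lambda=\pi$. It tends to infinity along every sequence of distinct values of $\lambda$.
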